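# Reduced rank regression with unknown rank: Attaining the parameter count up to a constant under Kronecker covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of a $p\times q$ coefficient matrix of unknown rank is studied under standardized quadratic loss. For Gaussian noise with a known Kronecker covariance, an explicit estimator is constructed whose risk never exceeds the risk $pq$ of the unconstrained estimator. Simultaneously for every $r$, its risk is at most the squared error of the best rank $r$ approximation, plus $r(p+q-r)$, plus an absolute constant. No condition is placed on the dimensions or the singular values. In the same model, the minimax risk over matrices of rank at most $r$ is shown to equal $r(p+q-r)$ exactly once $(p-r)(q-r)$ exceeds an absolute constant. The constants obtained are very large. For fixed dimensions and truncated loss, the risk bound extends asymptotically to regular empirical likelihood models with errors independent of the predictors, including quantile regression.

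*Keywords:* Empirical likelihood; Minimax risk; Oracle inequality; Quantile regression; Singular value shrinkage

## 1. Introduction

Since Anderson (1951), the case for reduced rank regression has rested on a count of parameters. Let $q$ responses depend on $p$ predictors through

$$\mathbf y=\boldsymbol\alpha+\mathbf B^{T}\mathbf x+\mathbf e. \tag{1}$$

An unrestricted $\mathbf B$ has $pq$ entries, whereas a matrix of rank $r$ has $r(p+q-r)$ free parameters. Anderson (1999) showed how this saving appears in the limiting covariance. Feng, Lian and Zhu (2016) extended the method to general, possibly non-smooth, estimating equations. They maximize the empirical likelihood under a rank constraint and test the rank by the empirical likelihood ratio.

Such results turn the count into a risk: after standardization, the limiting risk falls from $pq$ to $r(p+q-r)$. This requires the correct rank, and nonzero singular values far above the noise. Selecting the rank from the data is not an automatic remedy, since consistent model selection can make the maximal risk unbounded (Leeb and Pötscher, 2008).

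In this paper we ask whether the count can be guaranteed without either requirement. When the errors are independent of the predictors, the unconstrained estimator has a Kronecker limiting covariance. Standardizing it leads to the model

$$Y=\Theta+Z\in\mathbb R^{p\times q},\qquad Z_{ij}\ \text{independent }N(0,1). \tag{2}$$

Write $\|\cdot\|$ for the Frobenius norm and $\sigma_1(\Theta)\ge\sigma_2(\Theta)\ge\cdots$ for the singular values, and put

$$\mathcal O(\Theta)=\min_{0\le r\le \min(p,q)}\Big\{\sum_{j>r}\sigma_j^2(\Theta)+r(p+q-r)\Big\}.$$

In model (2) we construct an estimator such that, for all $p$, $q$ and $\Theta$,

$$E\|\hat\Theta-\Theta\|^2\le\min\{pq,\ \mathcal O(\Theta)+C\}, \tag{3}$$

where $C$ is a large absolute constant. Even with $r$ known, no estimator has maximal risk below $r(p+q-r)$ over the matrices of rank at most $r$. Ignorance of the rank, weak singular values, and the demand never to lose to $Y$ therefore cost only $C$ in total. We also show that the known-rank minimax risk is exactly $r(p+q-r)$ when $(p-r)(q-r)$ is large enough.

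The closest earlier results are of three kinds.

- Finite-sample bounds for rank selection and nuclear norm penalties (Bunea et al., 2011; Giraud, 2011; Koltchinskii et al., 2011) multiply $r(p+q)$ by a constant larger than one. Donoho and Gavish (2014) found the minimax risk of singular value soft thresholding. They also gave a lower bound for all estimators that is close to the parameter count, leaving a gap of a constant factor.
- The shrinkage rules of Shabalin and Nobel (2013), Nadakuditi (2014) and Gavish and Donoho (2017) are optimal to first order as $p,q\to\infty$ with $r$ fixed.
- Several estimators dominate $Y$ (Efron and Morris, 1972; Stein, 1974; Matsuda and Komaki, 2015). For $p\ge q+2$, the maximal risk of the Efron–Morris estimator over rank $r$ exceeds the count by $(q-r)(q-r+1)$. For nearly square matrices this is most of the available saving.

Oracle inequalities with an additive constant are known for ordered linear smoothers (Bellec and Yang, 2020). Low rank matrices form curved, singular sets, and projection onto them does not attain the count. For example, with $p=q$, $r=1$ and $\Theta=0$, the truncated singular value decomposition has risk about $4p$, while the count is $2p-1$. To our knowledge, neither (3) nor the exact minimax risk was previously available.

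Section 2 defines the estimator and states the Gaussian results. Section 3 applies them to mean and quantile regression, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2. Rank averaging for reduced rank regression

### 2.1. The estimator

Assume $p\ge q$, transposing if necessary. Put

$$\nu=p-q,\qquad \mu=\max(\nu-1,0),\qquad m_j=j+\mu .$$

Let $Y=\sum_j\ell_j^{1/2}u_jv_j^T$ be a singular value decomposition in *increasing* order, $\ell_1\le\dots\le\ell_q$. Define

$$T_k=\ell_1+\dots+\ell_k,\qquad c_k=k(k+\nu),\qquad 0\le k\le q .$$

Then $T_k$ is the likelihood ratio statistic for $\operatorname{rank}\Theta\le q-k$, the Gaussian counterpart of the statistic of Feng et al. (2016), and $c_k$ is its number of degrees of freedom. We use estimators of the form

$$\hat\Theta=Y-h(Y),\qquad h(Y)=\sum_{j:\ \ell_j>0}\phi_j(\ell)\,\ell_j^{-1/2}u_jv_j^T. \tag{4}$$

The construction has three steps. First, for each $k$ we define a rule that treats the $k$ smallest singular values as noise. With $\gamma_k=\min(1,c_k/T_k)$, let

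$$\phi^k_j=\gamma_k\ell_j-2\sum_{i>k}\frac{\ell_j}{\ell_i-\ell_j}\quad(j\le k),\qquad 
\phi^k_i=\mu+i-k-1+2\sum_{j\le k}\frac{\ell_i}{\ell_i-\ell_j}\quad(i>k). \tag{5}$$

The sums are those of the formal estimator of Stein (1974), retained only for pairs on opposite sides of the cut.

Second, we choose $k$ by a perturbed form of Akaike's criterion. Fix $\eta=10^{-7}$ and a constant $L>0$. For $t\in[0,1]$ put

$$\kappa_j(t)=2(c_j-c_{j-1})+\eta\,(j-2\mu+t\,m_j).$$

Let $\hat k(t)$ be the largest maximizer over $0\le k\le q$ of

$$\sum_{j\le k}\kappa_j(t)-T_k-L\,I\{k>0\}. \tag{6}$$

Third, we average over the perturbation:

$$\phi=\int_0^1\phi^{\hat k(t)}\,3t^2\,dt . \tag{7}$$

This is a weighted sum of at most $q+1$ rules. A selected cut never separates equal eigenvalues (see (A.5)), so the denominators in (5) are nonzero.

### 2.2. Risk bounds

**Theorem 1.** *There are absolute constants $L$ and $C$ such that, in model (2), the estimator (4)–(7) satisfies (3) for all $p$, $q$ and $\Theta\in\mathbb R^{p\times q}$.*

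The constant $C$ cannot be zero, because an estimator with zero risk at $\Theta=0$ vanishes almost everywhere. The next result shows that the rest of the bound is sharp. Let

$$M(p,q,r)=\inf_{\hat\Theta}\ \sup_{\operatorname{rank}\Theta\le r}E\|\hat\Theta-\Theta\|^2 .$$

**Theorem 2.** *Consider model (2), with $0\le r\le\min(p,q)$.*

*(a) We have $r(p+q-r)\le M(p,q,r)\le r(p+q-r)+C$. The estimator of Theorem 1 meets the upper bound for all $r$ at once.*

*(b) There is an absolute constant $C_0$ such that $M(p,q,r)=r(p+q-r)$ whenever $(p-r)(q-r)\ge C_0$.*

Two facts drive the proofs. For the rule (5), the unbiased risk estimate splits into a part for the small singular values, a part for the large ones, and one interaction term. That term and the cost of selection are large only when signal singular values come near the noise. In just those cases the mean of the rank statistic falls below its nominal value, and the shortfall pays for both.

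## 3. Mean regression and quantile regression

### 3.1. Mean regression

Suppose the errors in (1) are independent $N(0,\Lambda)$ with $\Lambda$ known and nonsingular. Let the $n$ design points be fixed, with nonsingular sample covariance $\hat\Sigma$ (divisor $n$). If $\tilde{\mathbf B}$ is the least squares estimator, then $Y=\sqrt n\,\hat\Sigma^{1/2}\tilde{\mathbf B}\Lambda^{-1/2}$ follows (2) exactly. Theorems 1 and 2 thus hold in finite samples for the prediction loss $n\|\hat\Sigma^{1/2}(\hat{\mathbf B}-\mathbf B)\Lambda^{-1/2}\|^2$.

### 3.2. Quantile regression and other estimating equations

Now let the observations be i.i.d., with $\mathbf e$ independent of $\mathbf x$ and $\Sigma=\operatorname{Cov}(\mathbf x)$. Put $\tilde{\mathbf x}=(1,\mathbf x^T)^T$ and consider the estimating functions

$$\psi(\mathbf y-\boldsymbol\alpha-\mathbf B^T\mathbf x)\otimes\tilde{\mathbf x},\qquad E\psi(\mathbf e)=0 .$$

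The function $\psi$ may be discontinuous and may have more than $q$ components. Let $\Omega=\operatorname{Cov}\psi(\mathbf e)$, and let $\Gamma$ be the derivative of $u\mapsto E\psi(\mathbf e+u)$ at zero. The estimating functions have variance $\Omega\otimes E\tilde{\mathbf x}\tilde{\mathbf x}^T$, and their expectation has derivative $-\Gamma\otimes E\tilde{\mathbf x}\tilde{\mathbf x}^T$.

Under the usual regularity conditions (Qin and Lawless, 1994; Molanes Lopez et al., 2009), the unconstrained maximum empirical likelihood estimator therefore satisfies

$$\sqrt n\operatorname{vec}(\tilde{\mathbf B}-\mathbf B)\Rightarrow N(0,\Lambda\otimes\Sigma^{-1}),\qquad \Lambda=(\Gamma^T\Omega^{-1}\Gamma)^{-1}. \tag{8}$$

For quantile regression at level $\tau$, with marginal error densities $f_k$,

$$\Lambda_{kl}=\{P(e_k\le0,e_l\le0)-\tau^2\}/\{f_k(0)f_l(0)\}.$$

The combination of mean and median equations suggested by Feng et al. (2016) has the form (8) as well. If ties in the maximization are broken equivariantly, the law of $\tilde{\mathbf B}-\mathbf B$ does not depend on $\mathbf B$. Then (8) holds along every sequence $\mathbf B=\mathbf B_n$.

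Given positive definite estimators $\hat\Sigma$ and $\hat\Lambda$, define

$$\hat{\mathbf B}=n^{-1/2}\hat\Sigma^{-1/2}\,\hat\Theta\big(\sqrt n\,\hat\Sigma^{1/2}\tilde{\mathbf B}\hat\Lambda^{-1/2}\big)\,\hat\Lambda^{1/2}.$$

As in Hansen (2016), we truncate the loss to avoid moment conditions on the estimator.

**Theorem 3.** *Let $p,q$ be fixed and let $\mathbf B_n$ be any sequence of coefficient matrices. Suppose that (8) holds along this sequence with $\Sigma$ and $\Lambda$ positive definite, and that $\hat\Sigma,\hat\Lambda$ are consistent. Put $\Theta_n=\sqrt n\,\Sigma^{1/2}\mathbf B_n\Lambda^{-1/2}$. Then for every $K<\infty$,*

$$E\min\big\{K,\ n\|\Sigma^{1/2}(\hat{\mathbf B}-\mathbf B_n)\Lambda^{-1/2}\|^2\big\}\le\min\{pq,\ \mathcal O(\Theta_n)+C\}+o(1).$$

In particular, the bound $r(p+q-r)+C$ holds along every sequence of rank $r$ matrices, however fast their singular values tend to zero.

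## 4. Discussion

Under Gaussian noise with known Kronecker covariance, the parameter count is a uniform risk guarantee up to an additive constant, even when the rank is unknown.

Our constants are far too large to be informative at everyday dimensions. We make no claim about the numerical performance of the estimator with these values of $\eta$ and $L$. The best $C$ remains open, as does the exact minimax risk for the finitely many positive pairs $(p-r,q-r)$ left out of Theorem 2(b).

The proofs use orthogonal invariance throughout. They do not cover the non-Kronecker covariances that arise when the error distribution depends on the predictors, and Theorem 3 does not allow $p$ and $q$ to grow with $n$.

## Appendix A. Proofs

Write $\partial_j=\partial/\partial\ell_j$. Statements involving derivatives hold almost everywhere on $\{0<\ell_1<\dots<\ell_q\}$. Eigenvalue indices in sums never exceed $q$.

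### A.1. The unbiased risk estimate

Define

$$\beta_j=\nu-1+2\sum_{i\ne j}\frac{\ell_j}{\ell_j-\ell_i},\qquad 
\mathcal G(\phi)=\sum_j\Big\{\frac{2\beta_j\phi_j-\phi_j^2}{\ell_j}+4\partial_j\phi_j\Big\}.$$

Equivalently,

$$\mathcal G(\phi)=\sum_j\Big\{\frac{2(\nu-1)\phi_j-\phi_j^2}{\ell_j}+4\partial_j\phi_j\Big\}+4\sum_{j<i}\frac{\phi_i-\phi_j}{\ell_i-\ell_j}. \tag{A.1}$$

The next identity is due to Stein (1974). We verify it under the regularity that our rules have.

**Lemma 1.** *Suppose that $\phi_1,\dots,\phi_q$, and also $\phi_1/\ell_1$ if $\nu\le1$, are locally Lipschitz, with values and gradients bounded by a polynomial in $\ell$. Then the estimator (4) has risk $pq-E\,\mathcal G(\phi)$.*

**Proof.** Put $s_j=\ell_j^{1/2}$ and $h_j=\phi_j/s_j$. In singular value coordinates, Lebesgue measure has density proportional to

$$J=\prod_js_j^{\nu}\prod_{j<i}(s_i^2-s_j^2).$$

Each $Jh_j$ extends to a locally Lipschitz function on the closed ordered cone. This function, its gradient and $Jh_j^2$ are polynomially bounded. These claims are immediate for $\nu\ge2$. For $\nu\le1$, use the assumption on $\phi_1/\ell_1$ when $j=1$, and the factor $s_j^2-s_1^2$ of $J$ when $j\ge2$. The normal component of $(Jh_j)_j$ vanishes on the faces $s_j=s_{j+1}$ and $s_1=0$.

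If $f$ is the density of $Y$, then $E\langle Z,h\rangle=-\int\langle h,\nabla f\rangle$. Integration by parts in $s$, with the singular vectors held fixed, gives

$$E\langle Z,h\rangle=E\sum_jJ^{-1}\frac{\partial(Jh_j)}{\partial s_j}=E\sum_j\big(2\partial_j\phi_j+\beta_j\phi_j/\ell_j\big).$$

Expanding $E\|Z-h\|^2$ completes the proof. ∎

Put

$$\Psi_k=\max_{0\le\gamma\le1}(2c_k\gamma-\gamma^2T_k),\qquad g_{ki}=\frac{\mu^2+(i-k-1)^2}{\ell_i},\qquad A_k=4\sum_{j\le k<i}\frac{\ell_i+\ell_j}{(\ell_i-\ell_j)^2}.$$

**Lemma 2.** *We have $\mathcal G(\phi^0)\ge\sum_ig_{0i}$. For $k\ge1$,*

$$\mathcal G(\phi^k)\ge\Psi_k-4+\sum_{i>k}g_{ki}-A_k .$$

*If $\gamma_k$ is replaced by $1$ in (5), this holds with $2c_k-T_k$ in place of $\Psi_k-4$.*

**Proof.** Expand $\mathcal G(\beta)=\sum_j(\beta_j^2/\ell_j+4\partial_j\beta_j)$. The terms linear in $\nu-1$ cancel by antisymmetry. The terms with three distinct indices cancel because $\sum_{\rm cyclic}x/\{(x-y)(x-z)\}=0$, as in Calogero (1971). What remains is

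$$\mathcal G(\beta)=\sum_j\frac{(\nu-1)^2}{\ell_j}-4\sum_{j<i}\frac{\ell_i+\ell_j}{(\ell_i-\ell_j)^2}. \tag{A.2}$$

For any $\phi$, with $\delta=\phi-\beta$, we also have

$$\mathcal G(\phi)=\mathcal G(\beta)+\sum_j(4\partial_j\delta_j-\delta_j^2/\ell_j).$$

Let $\mathcal G_-$ and $\mathcal G_+$ be the functional (A.1), with the same $\nu$, formed from the indices $j\le k$ and $i>k$ respectively. Let $\tilde\beta$ be the version of $\beta$ formed within these two blocks. Put $\tilde\phi_j=\gamma_k\ell_j$ for $j\le k$ and $\tilde\phi_i=\mu+i-k-1$ for $i>k$. By (5), $\phi^k-\beta=\tilde\phi-\tilde\beta$. Applying the last two displays to the full index set and to each block yields

$$\mathcal G(\phi^k)=\mathcal G_-(\tilde\phi)+\mathcal G_+(\tilde\phi)-A_k .$$

By (A.1),

$$\mathcal G_-(\tilde\phi)=2c_k\gamma_k-\gamma_k^2T_k+4T_k\,d\gamma_k/dT_k\ge\Psi_k-4 .$$

It equals $2c_k-T_k$ if $\gamma_k$ is replaced by $1$, and it is zero if $k=0$.

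In $\mathcal G_+$, use $1/(\ell_i-\ell_j)\ge1/\ell_i$. With $l=i-k-1$, index $i$ contributes at least

$$\{2(\nu-1)(\mu+l)-(\mu+l)^2+2l(l+1)\}/\ell_i\ge(\mu^2+l^2)/\ell_i .\qquad∎$$

### A.2. The cost of selection

From now on $\phi$ denotes the rule (7). The threshold $\kappa_j(t)$ is affine in $j$ with slope at least $4$, and affine in $t$ with slope $\eta m_j$. Moreover,

$$m_j\le\kappa_j\le5m_j,\qquad \eta(j-2\mu)\le\kappa_j-2(c_j-c_{j-1})\le\eta(2j-\mu). \tag{A.3}$$

Call $k$ *selected* if $k=\hat k(t)$ for some $t$. With $\kappa_j=\kappa_j(t)$, optimality in (6) gives

$$\sum_{l<j\le k}(\kappa_j-\ell_j)\ge L\,I\{l=0\}\quad(l<k),\qquad 
\sum_{k<i\le l}(\kappa_i-\ell_i)\le L\,I\{k=0\}\quad(l>k). \tag{A.4}$$

The $\ell_j$ increase and the $\kappa_j$ are affine in $j$. Hence, for $1\le j\le k<i$,

$$\ell_j\le\frac{\kappa_j+\kappa_k}{2}\le5m_k,\qquad \ell_i\ge\frac{\kappa_{k+1}+\kappa_i}{2}\ge\frac{m_i}{2}. \tag{A.5}$$

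The first bound also holds when $k=q$. In particular, a selected cut has a gap of at least $4$.

The criteria (6) are lines in $t$ whose slopes increase with $k$, so $\hat k(t)$ is nondecreasing. Let $t_j$ be the first $t\in[0,1]$ with $\hat k(t)\ge j$, and set $t_j=1$ if there is none. Then $\phi=\sum_k\lambda_k\phi^k$ for probability weights satisfying

$$\sum_{k<i}\lambda_k=t_i^3 .$$

If $t_{kk'}$ is the crossing time of lines $k$ and $k'$, then $t_j$ is $\min_{k'\ge j}\max_{k<j}t_{kk'}$ truncated to $[0,1]$. So $t_j$ is piecewise affine and Lipschitz in $\ell$.

By (A.5), each $\phi^k$ and its gradient are bounded on $\{\lambda_k>0\}$, with bounds depending on $p,q$. The same is true of $\phi_1^k/\ell_1$ when $\nu\le1$, since then $\phi^0_1=0$. Thus $\phi$ is bounded and Lemma 1 applies.

Define $\rho_i=m_i/(m_i+\ell_i)$, with $\rho_{q+1}=0$, and

$$W_k=\Psi_k+\sum_{i>k}\Big(g_{ki}-\frac\eta2\,i\rho_i\Big).$$

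**Lemma 3.** *We have $\mathcal G(\phi)\ge\sum_k\lambda_kW_k-C_1$, where $C_1$ depends only on $\eta$. In particular, $C_1$ does not depend on $L$.*

**Proof.** By convexity of the square,

$$\mathcal G(\phi)\ge\sum_k\lambda_k\mathcal G(\phi^k)+4\sum_{j,k}\phi^k_j\,\partial_j\lambda_k .$$

In view of Lemma 2, we must bound the last term and $\sum_k\lambda_kA_k$.

*The derivative term.* Outside finitely many hyperplanes, the pattern of jumps of $\hat k$ is locally constant in $\ell$. Consider a jump from $k$ to $i>k$, which occurs at time $t_i\in(0,1)$, and let $\mathcal B=\{k+1,\dots,i\}$. Then

$$\partial_jt_i=\frac{I\{j\in\mathcal B\}}{\eta\sum_{l\in\mathcal B}m_l}.$$

For $j\in\mathcal B$ we have $\phi_j^k\ge0$ and $\phi_j^i\le\ell_j$. Also $\sum_{\mathcal B}\ell_j\le5\sum_{\mathcal B}m_j$ by (A.3) and (A.4). The jump therefore contributes

$$\frac{12t_i^2}{\eta\sum_{\mathcal B}m_l}\sum_{j\in\mathcal B}(\phi_j^k-\phi_j^i)\ge-\frac{60t_i^2}{\eta}.$$

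By (A.5), its index $i$ satisfies $\ell_i\le5m_i$.

*Near pairs.* A pair $j<i$ enters $\sum_k\lambda_kA_k$ with weight $t_i^3-t_j^3$. Suppose this weight is positive. Take $t<t'$ in $(t_j,t_i)$, and apply (A.5) to $\ell_j$ at $t$ and to $\ell_i$ at $t'$. This gives $\ell_i-\ell_j\ge\{\kappa_i(t')-\kappa_j(t)\}/2$, and hence

$$\ell_i-\ell_j\ge2(i-j)+\frac\eta2m_i(t_i-t_j).$$

Call the pair near if $\ell_i\le2\ell_j$. Then $\ell_j\le5m_i$ and $\ell_i\le10m_i$, so its contribution is at most

$$\frac{4\cdot3t_i^2(t_i-t_j)\cdot15m_i}{2(i-j)\cdot\frac\eta2m_i(t_i-t_j)}=\frac{180\,t_i^2}{\eta(i-j)}.$$

The near pairs and the derivative term together thus cost at most

$$\frac{240}{\eta}\sum_{i:\ \ell_i\le10m_i}t_i^2\log(ei).$$

Apply the inequality $xt^2\le yt^3+x^3/y^2$ with $x=240\eta^{-1}\log(ei)$ and $y=\eta i/44$. The series $\sum_i i^{-2}\log^3(ei)$ converges, and $\rho_i\ge1/11$ for the indices concerned. The cost is therefore at most a constant depending on $\eta$, plus

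$$\frac\eta4\sum_it_i^3\,i\rho_i=\frac\eta4\sum_k\lambda_k\sum_{i>k}i\rho_i .$$

*Far pairs.* A pair with $\ell_i>2\ell_j$ contributes at most $24/\ell_i$ to $A_k$. For selected $k\ge1$, (A.5) gives $k/\ell_i\le3\rho_i$. The far pairs in $A_k$ thus total at most

$$72\sum_{i>k}\rho_i\le\frac\eta4\sum_{i>k}i\rho_i+\frac{72\cdot288}{\eta}.$$

Adding these bounds proves the lemma. ∎

### A.3. Comparison with every rank

Fix $L=6600(C_1+1)$ and $C_2=C_1+L+1$. For $0\le b\le q$ let

$$S_b=\sum_{b<i\le12b}i\rho_i .$$

**Lemma 4.** *We have $\mathcal G(\phi)\ge0$. For every $0\le b\le q$,*

$$\mathcal G(\phi)\ge2c_b-T_b-62\eta S_b+\eta\mu\rho_{b+1}-C_2. \tag{A.6}$$

**Proof.** We first record two bounds. For all $i>k$,

$$g_{ki}\ge\frac{\mu^2}{m_i}\rho_i\ge(\mu-i)_+\,\rho_i\ge\eta(\mu-i)\rho_i. \tag{A.7}$$

For $i>2k$ we have $i-k-1\ge(i-1)/2$, so $\mu^2+(i-k-1)^2\ge(m_i-1)^2/5$. This is at least $m_i^2/20$ unless $m_i=1$. Hence

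$$g_{ki}-\frac\eta2i\rho_i\ge\frac{m_i\rho_i}{25}-I\{m_i=1\}\qquad(i>2k). \tag{A.8}$$

Let $k$ be selected. By (A.3) and (A.4),

$$T_k\le(2+2\eta)c_k-L\,I\{k>0\}.$$

Taking $\gamma=1/2$ gives $\Psi_k\ge(1-\eta)c_k/2$. The indices $k<i\le2k$ subtract at most $\eta c_k$ from $W_k$. Therefore

$$W_k\ge\frac{c_k}{3}+\frac1{25}\sum_{i>2k}m_i\rho_i-1. \tag{A.9}$$

*Nonnegativity.* Let $\bar k=\hat k(1)$. If $\bar k=0$, then $\phi=\phi^0$ in a neighborhood of $\ell$, and Lemma 2 applies. Otherwise $c_{\bar k}\ge L/3$, and $\ell_i\le5m_{\bar k}$ for $i\le\bar k$.

If $k\ge\bar k/4$, then $c_k\ge c_{\bar k}/16$. If $k<\bar k/4$, consider the integers $i\in[\bar k/2,\bar k]$, of which there are at least $\bar k/2$. Each has $i>2k$, $m_i\ge m_{\bar k}/2$ and $\rho_i\ge1/11$. Thus

$$\sum_{i>2k}m_i\rho_i\ge\bar km_{\bar k}/44\ge c_{\bar k}/88 .$$

In both cases (A.9) gives $W_k\ge c_{\bar k}/2200-1\ge C_1$. Lemma 3 now yields $\mathcal G(\phi)\ge0$.

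*Proof of (A.6).* By Lemma 3, it suffices to show that every selected $k$ satisfies

$$W_k\ge2c_b-T_b-62\eta S_b+\eta\mu\rho_{b+1}-L-1. \tag{A.10}$$

If $k>6b$, then $c_k\ge(6b+1)(b+\nu)\ge6c_b+\mu$, and (A.9) gives (A.10).

Suppose $k\le6b$. By (A.7) and (A.8), the indices $i>\max(k,b)$ contribute to $W_k$ at least

$$\sum_{i>\max(k,b)}\big(\eta\mu\rho_i-2\eta\,i\rho_i\,I\{i\le12b\}\big)-1. \tag{A.11}$$

If $k>b$, then (A.3) and (A.4) give

$$\Psi_k\ge2c_k-T_k\ge2c_b-T_b+\eta\sum_{b<j\le k}(\mu-2j).$$

For these $j$ we have $\ell_j\le5m_k\le30m_j$, so $1/31\le\rho_j\le1$ and $\mu-2j\ge\mu\rho_j-62j\rho_j$. Adding (A.11) proves (A.10).

If $k\le b$, the part of $W_k$ not counted in (A.11) is at least

$$2c_b-T_b+\sum_{k<i\le b}\Big\{\ell_i+\frac{\mu^2}{\ell_i}-2(c_i-c_{i-1})-\frac\eta2i\Big\}.$$

Use $\mu^2/\ell_i\ge4\eta\mu-4\eta^2\ell_i$, followed by (A.4) and (A.3). The sum is at least

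$$-L+\sum_{k<i\le b}\Big\{\eta(i-2\mu)-20\eta^2m_i+4\eta\mu-\frac\eta2i\Big\}\ge-L .$$

This proves (A.10) in the remaining case. ∎

### A.4. The mean of the rank statistic

Fix $1\le r<q$, and put $a=p-r$ and $b=q-r$, so that $c_b=ab$. Rotate the rows so that the last $a$ rows $\Theta_2$ of $\Theta$ satisfy

$$\|\Theta_2\|^2=\sum_{j>r}\sigma_j^2(\Theta).$$

Condition on the first $r$ rows $Y_1$ of $Y$. After rotations depending only on $Y_1$, the matrix $Y$ becomes

$$\begin{pmatrix}D&0\\F&A\end{pmatrix},\qquad D=\operatorname{diag}(d_1,\dots,d_r),\quad 0<d_1\le\dots\le d_r. \tag{A.12}$$

Conditionally, $F$ and the $a\times b$ block $A$ have independent normal entries with unit variance. The mean of $(F,A)$ has norm $\|\Theta_2\|$. Put

$$N=\min(r,\lceil b/2\rceil),\qquad U=b\sum_{l\le N}\frac{a}{a+d_l^2}.$$

Under the null, $T_b$ is known to be stochastically bounded by $\chi^2_{ab}$ (Schott, 1984; see Guggenberger et al., 2012, for a conditioning argument of this kind). The next lemma quantifies the shortfall in its mean.

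**Lemma 5.** *We have $\ell_{b+l}\ge d_l^2$ for $l\le r$, and $S_b\le3168\,U$. Moreover,*

$$E(T_b\mid Y_1)\le c_b+\|\Theta_2\|^2-U/3 .$$

**Proof.** The first claim follows from $Y^TY\succeq Y_1^TY_1$. For $i=b+l\le12b$ we have $m_i\le12a$, so $i\rho_i\le144\,ba/(a+d_l^2)$. These bounds decrease in $l$ and there are at most $22N$ of them. This gives the second claim.

Let $R=(I+FD^{-2}F^T)^{-1}$. For $v\in\mathbb R^b$,

$$\min_w\{\|Dw\|^2+\|Fw+Av\|^2\}=v^TA^TRAv,$$

and the minimizer is linear in $v$, say $w=Xv$. The matrix $V=(X^T,I_b)^T$ satisfies $V^TV\succeq I$. With $Y$ in the form (A.12), Ky Fan's principle gives

$$T_b\le\operatorname{tr}\{(V^TV)^{-1}V^TY^TYV\}\le\operatorname{tr}(A^TRA).$$

Since $R\preceq I$, it follows that

$$E(T_b\mid Y_1,F)\le b\operatorname{tr}R+\|\Theta_2\|^2 .$$

Let $H$ consist of the first $N$ columns of $FD^{-1}$. For $l\le N$, let $\chi_l$ be the squared distance from column $l$ of $F$ to the span of the other columns among the first $N$. The $l$th diagonal entry of $(I+H^TH)^{-1}$ is at most $(1+\chi_l/d_l^2)^{-1}$. Also $R\preceq(I+HH^T)^{-1}$. Therefore

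$$a-\operatorname{tr}R\ge N-\operatorname{tr}(I+H^TH)^{-1}\ge\sum_{l\le N}\frac{\chi_l}{d_l^2+\chi_l}.$$

Given $Y_1$ and the other columns, $\chi_l$ is noncentral chi-square with $f=a-N+1\ge a/2$ degrees of freedom. It is stochastically at least a central variable $\chi\sim\chi^2_f$. By the Cauchy–Schwarz inequality,

$$E\frac{\chi}{d^2+\chi}\ge\frac{(E\chi)^2}{E\{\chi(d^2+\chi)\}}=\frac{f}{d^2+f+2}\ge\frac{a}{3(a+d^2)} .$$

Summing over $l$ proves the last claim. ∎

### A.5. Proof of Theorem 1

Lemmas 1 and 4 show that the risk is at most $pq$. This also covers the term $r=q$ of $\mathcal O(\Theta)$.

For $1\le r<q$, take $b=q-r$ in (A.6). Since $62\cdot3168\,\eta<1/6$, Lemma 5 gives

$$E\,\mathcal G(\phi)\ge c_b-\sum_{j>r}\sigma_j^2(\Theta)-C_2 .$$

The same bound holds for $r=0$, because $S_q=0$ and $ET_q=c_q+\|\Theta\|^2$. Finally, $pq-c_b=r(p+q-r)$, so (3) holds with $C=C_2$. ∎

### A.6. Proof of Theorem 2

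(a) The upper bound follows from Theorem 1. For the lower bound, the parameter set is a cone, so $M(p,q,r)$ equals $n$ times the minimax risk based on $n$ independent copies of $Y$. The matrices of rank exactly $r$ form a smooth manifold of dimension $r(p+q-r)$. In a chart, the information bound for $\Theta$ is the orthogonal projection onto the tangent space. By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), the limiting normalized maximal risk is at least the trace of that bound. The trace is $r(p+q-r)$.

(b) The case $r=0$ is trivial. Let $1\le r<q$ and $\operatorname{rank}\Theta\le r$, and use the notation of Section A.4, now with $\Theta_2=0$. Since $a^2\ge ab\ge C_0$, we may assume that $a$ exceeds any prescribed absolute constant. In particular, $a\ge50$.

Let $\phi^\circ$ be the rule $\phi^b$ with $\gamma_b$ replaced by $1$, and put $\xi=\ell_{b+1}/(\ell_b+a)$. On $\{\xi\ge2\}$ all pairs across the cut are far, so

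$$A_b\le24b\sum_{i>b}1/\ell_i .$$

For $i>2b$, the term $24b/\ell_i$ is at most $g_{bi}$, because $\mu^2+b^2\ge(a-1)^2/2\ge24b$. For $b<i\le2b$, it is at most $48a/(a+d_{i-b}^2)$, and these terms total at most $96U/b$. By (A.7), $g_{b,b+1}\ge\eta\mu\rho_{b+1}-\eta S_b$. Lemma 2 therefore gives

$$\mathcal G(\phi^\circ)\ge2c_b-T_b-\eta S_b+\eta\mu\rho_{b+1}-96U/b\qquad\text{on }\{\xi\ge2\}. \tag{A.13}$$

We join $\phi^\circ$ to $\phi$ by the device behind the IMS localization formula (Cycon et al., 1987). Let

$$\vartheta=\tfrac\pi2\min\{1,(\xi-2)_+\},\qquad \omega=\sin^2\vartheta,\qquad \phi^*=\omega\phi^\circ+(1-\omega)\phi .$$

Where $\omega>0$, the gap at the cut is at least $2a$, so Lemma 1 applies to $\phi^*$. With $\delta=\phi^\circ-\phi$,

$$\mathcal G(\phi^*)-\omega\mathcal G(\phi^\circ)-(1-\omega)\mathcal G(\phi)=\sum_j\Big\{\frac{\omega(1-\omega)\delta_j^2}{\ell_j}+4\delta_j\partial_j\omega\Big\}\ge-16\sum_j\ell_j(\partial_j\vartheta)^2 .$$

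On $\{\xi\le3\}$ we have $\sum_j\ell_j(\partial_j\xi)^2\le12/a$. The right side is thus at least $-10\,I\{\xi\le3\}$. Put $C_3=C_2+10$. Combining (A.6), (A.13) and Lemma 5,

$$\mathcal G(\phi^*)\ge2c_b-T_b-U/6-96U/b+\eta\mu\rho_{b+1}-C_3I\{\xi\le3\}. \tag{A.14}$$

Let $z=a/(a+d_1^2)$, so that $bz\le U\le b^2z$. Let $F_1$ be the first column of $F$. The Courant–Fischer theorem applied to (A.12) gives

$$\ell_b\le\|A\|_{\rm op}^2,\qquad \ell_{b+1}\le d_1^2+\|F_1\|^2+\|A\|_{\rm op}^2 .$$

For a standard Gaussian $a\times b$ matrix, $E\|A\|_{\rm op}^2\le(\sqrt a+\sqrt b)^2+1\le5a$. Since $m_{b+1}\ge a$, Jensen's inequality yields

$$E(\rho_{b+1}\mid Y_1)\ge z/7 .$$

The event $\xi\le3$ implies $a+d_1^2\le3\|A\|_{\rm op}^2+4a$. By Markov's inequality,

$$P(\xi\le3\mid Y_1)\le19z .$$

Taking expectations in (A.14) and using Lemma 5,

$$E\,\mathcal G(\phi^*)\ge c_b+E\Big\{\frac U6-\frac{96U}{b}+\Big(\frac{\eta\mu}{7}-19C_3\Big)z\Big\}.$$

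Let $b_0=\max(1152,\,228C_3)$. If $b\ge b_0$, the expression in braces is at least $(b/12-19C_3)z\ge0$. If $b<b_0$, it is at least $(\eta\mu/7-96b_0-19C_3)z$. This is nonnegative for large $a$, because $\mu\ge a-b_0-1$.

The rule $\phi^*$ therefore has risk at most $pq-c_b=r(p+q-r)$ at every matrix of rank at most $r$. Together with (a), this proves (b). ∎

### A.7. Proof of Theorem 3

Put

$$Z_n=\sqrt n\,\Sigma^{1/2}(\tilde{\mathbf B}-\mathbf B_n)\Lambda^{-1/2},\qquad P_n=\hat\Sigma^{1/2}\Sigma^{-1/2},\qquad Q_n=\Lambda^{1/2}\hat\Lambda^{-1/2}.$$

With $Y_n=P_n(\Theta_n+Z_n)Q_n$, the standardized error of $\hat{\mathbf B}$ is $Z_n-P_n^{-1}h(Y_n)Q_n^{-1}$.

It suffices to prove the bound along a further subsequence of any given subsequence. By orthogonal equivariance, we may assume that $\Theta_n=\operatorname{diag}(\Delta_n,\Theta_n')$. Here $\Delta_n$ is an $r_0\times r_0$ diagonal matrix whose diagonal entries diverge, and $\Theta_n'\to\Theta'$. By Skorokhod's representation, we may also assume that $(Z_n,P_n,Q_n)\to(Z,I,I)$ almost surely. Let $Y'=\Theta'+Z_{22}$, where $Z_{22}$ is the corresponding block of $Z$.

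The graph $\{(v,(\Theta_n+Z_n)v)\}$ converges, as a $q$-dimensional subspace, to

$$\{((0,v_2),(w,Y'v_2)):\ w\in\mathbb R^{r_0},\ v_2\in\mathbb R^{q-r_0}\}.$$

To see this, take $v=(\Delta_n^{-1}(w-Z_{12}v_2),v_2)$. The graph of $Y_n$ is the image of that graph under $\operatorname{diag}(Q_n^{-1},P_n)$, so it has the same limit.

The orthogonal projection onto the graph of a matrix $Y$ has $(I+Y^TY)^{-1}$ and $Y(I+Y^TY)^{-1}$ among its blocks. Hence $r_0$ singular values of $Y_n$ diverge. The others converge to those of $Y'$, which are almost surely positive and distinct, and the associated matrices $u_jv_j^T$ converge as well.

By (A.5), eventually $\hat k(t)\le q-r_0$ for all $t$. The thresholds and the rules (5) depend on the dimensions only through $\nu$ and the range of summation. Since $\phi$ is bounded and the weights are continuous,

$$h(Y_n)\to\operatorname{diag}\big(0,h'(Y')\big),$$

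where $h'$ is the same construction for $(p-r_0)\times(q-r_0)$ matrices. If $r_0=q$, the limit is zero.

By bounded convergence and Theorem 1, the limiting truncated risk is at most

$$r_0(p+q-r_0)+\min\{(p-r_0)(q-r_0),\ \mathcal O(\Theta')+C\},$$

with $\mathcal O(\Theta')$ computed in the smaller dimensions. Finally, $\mathcal O(\Theta_n)\to r_0(p+q-r_0)+\mathcal O(\Theta')$, which completes the proof. ∎
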